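# Block-free empirical likelihood for Markov chains, with a sharp return-time condition in the countable case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood is usually adapted to a Markov chain by cutting the trajectory into blocks. We study instead the nonparametric likelihood of the chain itself, in which every observed transition has its own weight and the moment condition is imposed on the resulting invariant law. For an irreducible chain on a countable space, we prove Wilks' theorem when the estimating function has $2+\varepsilon$ moments and a nonsingular asymptotic variance, and a return time satisfies $\mathbb E\exp(c\tau^{1/3})<\infty$ for every $c$. The exponent $1/3$ cannot be lowered, and no single value of $c$ suffices. In particular, there are reversible chains with all return-time moments finite for which the confidence interval of a bounded mean asymptotically fills the whole parameter range. On a general state space, we obtain the $\chi^2$ limit for stationary chains satisfying a Poincaré inequality, using a slowly refined partition. No atom, small set or density estimator has to be chosen.

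**Keywords:** empirical likelihood, Wilks' theorem, Euler tours, loop erasure, effective resistance

**MSC codes:** 62M02, 62G20, 60J10

## 1. Introduction

Owen (1988, 1990) showed that the nonparametric likelihood ratio for a mean has a $\chi^2$ limit, although it involves as many parameters as observations. Qin and Lawless (1994) extended this Empirical Likelihood (EL) to general estimating equations. Both results concern i.i.d. data.

The standard extensions to dependent data first restore independence, exactly or approximately. Kitamura (1997) applies EL to blocks of a chosen length. The Regenerative Block Empirical Likelihood (ReBEL) of Harari-Kermadec (2011), which builds on Bertail and Clémençon (2006), uses the blocks between visits to an atom. One aim of ReBEL is a likelihood determined by the data alone. Yet on a countable space every state is an atom, and different states give different statistics. Without an atom, the method requires a small set, an estimated transition density and auxiliary randomization.

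A Markov chain has a nonparametric likelihood of its own, the product of its transition probabilities. If the atom is the only repeated state of the trajectory, profiling this likelihood gives exactly ReBEL (Remark 1). It is therefore natural to ask whether Owen's theorem holds for the likelihood of the chain when the ties are arbitrary.

For a fixed finite state space the problem is parametric (Anderson and Goodman 1957; Billingsley 1961). The corresponding likelihood neighbourhoods are used in robust optimization by Li, Sutter and Kuhn (2021). On an infinite space, the number of parameters grows with the sample and many transitions may be seen only once. Moreover, the invariant law is nonlinear in these parameters, and small changes at successive states can have a multiplicative effect on it.

We determine how light the return times must be to exclude this effect. Under a moment and a nondegeneracy assumption on the estimating function, Wilks' theorem holds for every irreducible countable chain with
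$$\mathbb E\exp(c\tau^{1/3})<\infty\quad\text{for all }c>0.$$
This includes all geometrically ergodic countable chains. The theorem becomes false if the condition is required for only one $c$, however large. To our knowledge, both statements are new.

The closest work is that of Bouzebda and Trevezas (2027), on the bootstrap from the fitted matrix of a countable chain. They show that a return-time moment of order $5/2$ suffices for bounded means, and that this order is sharp. We use their identity for the fitted Green function, and our counterexample, like theirs, is a walk on a tree. Their problem concerns one fitted matrix. A likelihood ratio requires control of all matrices of comparable likelihood, and it turns out that no polynomial moment is enough.

Two estimates provide this control. First, over a likelihood neighbourhood, the invariant law changes by a factor of at most $\exp\{C(1+\sqrt R)\}$, where $R$ is the largest effective resistance to a reference state in the observed directed graph. Second, $R$ is governed by the depth of nested loops. For any countable chain, an excursion of length at most $t$ is unlikely to contain a nest much deeper than $\sqrt{t\log t}$, with a Gaussian tail on the scale $\sqrt t$. The critical excursions then have depth $\log^2n$ and length $\log^3n$, which explains the cube root.

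The paper is organized as follows. Section 2 gives the notation and assumptions. Section 3 defines the likelihood and states the results for countable chains. Section 4 treats general state spaces, and Section 5 describes the counterexample. All proofs are in the appendix.

## 2. Preliminary statement

### 2.1. Framework

Let $X=(X_i)_{i\ge0}$ be an irreducible positive recurrent chain on a countable set $E$, with transition matrix $\Pi$ and invariant probability $\mu$. The initial law is arbitrary, and the chain may be periodic.

The $i$-th transition carries an observed mark $\xi_i$. Given $X$, the marks are independent, and the law of $\xi_i$ depends only on $(X_{i-1},X_i)$. The main examples are $\xi_i=X_i$ and $\xi_i=(X_{i-1},X_i)$. Random rewards and holding times are also allowed. The parameter $\theta_0\in\mathbb R^p$ satisfies
$$\mathbb E_\mu[m(\xi_1,\theta_0)]=0,\tag{1}$$
where $m$ takes values in $\mathbb R^r$ and $r\ge p$.

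### 2.2. Return times and moments

Fix a state $a$ and let $\tau_a=\inf\{i\ge1:X_i=a\}$. This state appears in the assumptions and proofs, but not in the method. Put
$$Z_n=\frac1{\sqrt n}\sum_{i=1}^nm(\xi_i,\theta_0),\qquad Y=\sum_{i=1}^{\tau_a}m(\xi_i,\theta_0),\qquad\Sigma=\frac{\mathbb E_a[YY']}{\mathbb E_a[\tau_a]}.$$

**Return time condition.**

**H0:** $\mathbb E_a[\exp(c\tau_a^{1/3})]<\infty$ for every $c>0$.

**Moment condition.**

**H1:** $\mathbb E_\mu|m(\xi_1,\theta_0)|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, and $\Sigma$ is nonsingular.

Under these conditions $\Sigma$ is finite and $Z_n$ converges in law to $\mathcal N(0,\Sigma)$. We use freely Kac's formula and the regenerative law of large numbers and central limit theorem (Meyn and Tweedie 2009, Chapters 10 and 17).

## 3. The countable case

### 3.1. Markov empirical likelihood algorithm

We observe $X_0,\dots,X_n$ and $\xi_1,\dots,\xi_n$.

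**Algorithm 1 (Markov empirical likelihood).**

1. Keep the longest closed part of the trajectory: choose $i_0<i_1$ with $X_{i_0}=X_{i_1}$ and $L=i_1-i_0$ maximal, taking the earliest pair in case of a tie.
2. View each $e\in\{i_0+1,\dots,i_1\}$ as an edge from $e^-=X_{e-1}$ to $e^+=X_e$. Let $V$ be the set of vertices. Let $N_x$ be the number of edges leaving $x$, which is also the number entering $x$.
3. Consider weights $q_e>0$ with $\sum_{e^-=x}q_e=1$ for all $x\in V$. They define an irreducible chain on $V$, with invariant law $\mu_q$. For a function $f$ of the mark, set
$$\mu_q[f]=\sum_e\mu_q(e^-)\,q_e\,f(\xi_e),\qquad K(q)=-\sum_e\log(N_{e^-}q_e).$$
4. Compute
$$r_n(\theta)=\inf\{K(q):\ \mu_q[m(\cdot,\theta)]=0\}.$$

We set $r_n(\theta)=\infty$ if no state is repeated or if the constraint cannot be met.

**Remark 1 (Special cases).** When $\xi_i=(X_{i-1},X_i)$, parallel edges are best given equal weights. Then $r_n$ is the profile log-likelihood ratio over transition matrices supported by the observed transitions. When $E$ has one point, $r_n$ is Owen's statistic. When the trajectory has a single repeated state, the only free weights are those of the edges leaving it. The constraint then says that the weighted mean of the block sums vanishes, so $r_n$ is the ReBEL statistic.

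**Theorem 1.** *Under (1), **H0** and **H1**,*
$$2r_n(\theta_0)=Z_n'\Sigma^{-1}Z_n+o_P(1)\xrightarrow[n\to\infty]{\mathcal L}\chi^2_r.$$
*Hence $\{\theta:2r_n(\theta)\le F^{-1}_{\chi_r^2}(1-\alpha)\}$ has asymptotic coverage $1-\alpha$.*

Condition **H0** is much stronger than what the central limit theorem needs. The next result shows that it cannot be weakened in the scale of stretched exponential moments.

**Theorem 2.** *In each case below there is an irreducible, aperiodic, reversible countable chain and a function $f:E\to\{-1,0,1\}$ such that $m(X_i,\theta)=f(X_i)-\theta$ satisfies (1) and **H1** with $\theta_0=0$, and the stated properties hold.*

*(a) Given $c>0$, we have $\mathbb E_a\exp(c\tau_a^{1/3})<\infty$ and, for some constant $w$,*
$$\mathbb P\Big(\sup_{|\theta|\le1-2/n}2r_n(\theta)\le w\Big)\longrightarrow1.$$

*(b) Given $0<\zeta<1/3$, we have $\mathbb E_a\exp(c\tau_a^{\zeta})<\infty$ for all $c$, and*
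$$\sup_{|\theta|\le1-2/n}r_n(\theta)\xrightarrow{P}0.$$

In both cases Wilks' theorem fails. In case (b), the test asymptotically rejects no value in $(-1,1)$, at any fixed level.

**Remark 2 (Meaning of sharpness).** We do not claim that **H0** is necessary for each individual chain. The return times in Theorem 2 have all polynomial moments, so ReBEL is valid for these chains. For them, cutting into blocks repairs a likelihood that would otherwise be useless.

### 3.2. Estimation and the over-identified case

We add the following assumption.

**H2:** The set $\Theta$ is compact and convex. The point $\theta_0$ is interior to $\Theta$ and is the only solution of (1) in it. The function $m$ is twice continuously differentiable in $\theta$. Together with its first two derivatives, it is bounded on $\Theta$ by a function of the mark with a finite stationary moment of order $2+\varepsilon$. The matrix $D=\mathbb E_\mu[\partial m(\xi_1,\theta_0)/\partial\theta]$ has rank $p$.

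Let $\tilde\theta_n\in\Theta$ satisfy $r_n(\tilde\theta_n)\le\inf_\Theta r_n+o_P(1)$.

**Theorem 3.** *Assume (1), **H0**, **H1** and **H2**. Uniformly for $u$ in bounded sets,*
$$2r_n(\theta_0+u/\sqrt n)=(Z_n+Du)'\Sigma^{-1}(Z_n+Du)+o_P(1).\tag{2}$$
*Moreover, the following convergences hold in law.*

*(a) $\sqrt n(\tilde\theta_n-\theta_0)\to\mathcal N(0,(D'\Sigma^{-1}D)^{-1})$.*

*(b) $2r_n(\tilde\theta_n)\to\chi^2_{r-p}$ and $2r_n(\theta_0)-2r_n(\tilde\theta_n)\to\chi^2_p$.*

*(c) If $\Theta_0\subset\Theta$ fixes $k$ coordinates at their true values, then $2\inf_{\Theta_0}r_n-2r_n(\tilde\theta_n)\to\chi^2_k$.*

The asymptotic variance and the local power are thus the same as for ReBEL.

## 4. The case of general state spaces

### 4.1. Algorithm

Let $X$ now be a Markov chain on an arbitrary measurable space, and take $\xi_i=(X_{i-1},X_i)$.

**Algorithm 2 (Partition version).**

1. Choose a nonrandom finite measurable partition $\mathcal P_n$, and let $J_i$ be the cell containing $X_i$.
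2. Apply Algorithm 1 to the labels $J_i$, keeping the exact marks $\xi_i$.

The labels need not form a Markov chain. Normalizing weights within cells is akin to the conditional EL of Kitamura, Tripathi and Ahn (2004). EL with stationarity constraints also appears in Dai et al. (2020).

### 4.2. Main theorem

**H3:** $X$ is stationary with marginal law $\mu$. For some $\kappa<\infty$ and all $\varphi\in L^2(\mu)$,
$$\operatorname{Var}_\mu(\varphi)\le\kappa\,\mathbb E[(\varphi(X_1)-\varphi(X_0))^2].$$

**H4:** $\sum_{x\in\mathcal P_n}\mu(x)^{-1}=o(n)$, and $\mathbb E_\mu[\varphi\mid\mathcal P_n]\to\varphi$ in $L^2(\mu)$ for every $\varphi\in L^2(\mu)$.

For cells of comparable probabilities, **H4** allows $o(\sqrt n)$ cells. Condition **H3** holds for every stationary $\rho$-mixing chain: if the maximal correlation at lag $k$ is $\rho<1$, the triangle inequality gives $\kappa=k^2/\{2(1-\rho)\}$. No one-step minorization is needed, so stacked $\rho$-mixing chains of higher order are included.

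**Theorem 4.** *Assume (1), **H3**, **H4** and $\mathbb E|m(\xi_1,\theta_0)|^2<\infty$. Then $\Sigma=\lim_n\operatorname{Var}(Z_n)$ exists. If it is nonsingular, the conclusion of Theorem 1 holds for Algorithm 2. If **H2** also holds, with $\varepsilon=0$ allowed, so do the conclusions of Theorem 3.*

## 5. Illustrative example

The chains of Theorem 2 describe a last-in-first-out stack. A state is a finite word $x=(x_1,\dots,x_k)$ with $x_j\in\{1,\dots,2^j\}$. The chain starts from the empty word $a$.

Fix $\gamma>0$ and $0<\beta\le1/2$, and put $c_k=\exp(-\gamma k^\beta)$. From $a$, the chain moves to $a$, $(1)$ or $(2)$, each with probability $1/3$. From a word of length $k\ge1$, it appends a uniformly chosen letter with probability $c_k/(c_{k-1}+c_k)$. Otherwise it deletes the last letter. Let $f(a)=0$, and let $f(x)=1$ or $-1$ according as $x_1=1$ or $2$.

A sample of size $n$ contains words of length $h$ of order $(\log n)^{1/\beta}$. Most edges leading to such a word are crossed once in each direction. Tilting each of them by a factor $e^u$ costs at most about $hu^2/2$ in log-likelihood, and multiplies the relative weight of the word by about $e^{hu}$. One excursion can therefore be given nearly all the invariant mass at a cost of order $\log^2n/h$. Section A.5 gives the proof.

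## 6. Conclusion

For countable chains, Owen's theorem extends to the likelihood of the chain under a cube-root exponential condition on return times, and this condition is sharp in its scale. The obstruction comes from nested loops at rarely visited states. Under a Poincaré inequality, a slowly refined partition gives the same limit on general spaces.

These results are first-order asymptotics. We have not studied finite-sample accuracy or the numerical solution of the program, which is not convex in general.

## Appendix A. Proofs

### A.1. Lemmas on a closed path

This subsection is deterministic. Fix a closed path with $L$ edges and a vertex $a\in V$. Let $\hat\Pi$ be the fitted matrix, given by $q_e=1/N_{e^-}$. For $f$ on edges and $\varphi$ on vertices, write
$$\|f\|^2=\sum_e|f_e|^2,\qquad\|\varphi\|_N^2=\sum_xN_x\varphi(x)^2,\qquad\nabla\varphi_e=\varphi(e^+)-\varphi(e^-).$$
Since the path is closed,
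$$\sum_e\nabla\varphi_e=0,\qquad\langle\varphi,(I-\hat\Pi)\varphi\rangle_N=\tfrac12\|\nabla\varphi\|^2.\tag{3}$$

Let $\Lambda$ be the least constant such that $\min_c\|\varphi-c\|_N\le\Lambda\|\nabla\varphi\|$ for all $\varphi$. Cut the path cyclically into excursions from $a$. Let $t_e$ be the length of the excursion containing $e$, and put $T=\max_et_e$.

Let $G$ be the Green function of $\hat\Pi$ killed at $a$, set to zero when either argument is $a$. Define
$$g(x,y)=G(x,y)/N_y,\qquad R=\max_xg(x,x).$$
The quantity $g(x,x)$ is the effective resistance between $x$ and $a$ in the commute-time sense (Doyle and Steiner 2011), with unit weight on each directed edge.

For real $f$ on edges, with average $\bar f$, set
$$Af(x)=\frac1{N_x}\sum_{e^-=x}(f_e-\bar f),\qquad h=G(Af),\qquad\mathcal Tf=f-\bar f+\nabla h.$$
Then $(I-\hat\Pi)h=Af$ off $a$. It also holds at $a$, because both sides have $N$-mean zero. Hence $\mathcal Tf$ sums to zero over the edges leaving each vertex. The map $\mathcal T$ is linear and vanishes on constants and gradients. Also,
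$$\|Af\|_N^2\le\sum_x\frac1{N_x}\Big(\sum_{e^-=x}f_e\Big)^2\le\|f\|^2.\tag{4}$$

**Lemma 1.** *We have $\Lambda\le T$,*
$$\|\nabla h\|\le2\Lambda\|Af\|_N,\qquad\|\mathcal Tf\|\le3\|t(f-\bar f)\|,$$
*and, for every integer $k\ge1$,*
$$\max_e|\mathcal Tf_e|\le10kT^2L^{1/(2k)}\max_e|f_e|.$$

*Proof.* If $\varphi(a)=0$, Cauchy–Schwarz along each excursion gives
$$\sum_e\varphi(e^-)^2/t_e^2\le\|\nabla\varphi\|^2.\tag{5}$$
Thus $\|\varphi\|_N\le T\|\nabla\varphi\|$, and $\Lambda\le T$. By (3),
$$\tfrac12\|\nabla h\|^2=\langle Af,h\rangle_N=\sum_e(f_e-\bar f)h(e^-).$$
The middle term is at most $\Lambda\|Af\|_N\|\nabla h\|$. By (5), the last is at most $\|t(f-\bar f)\|\,\|\nabla h\|$. This proves the two norm bounds.

By (3) and (5), $\|G\varphi\|_N^2\le2T^2\langle\varphi,G\varphi\rangle_N$, so $G$ has operator norm at most $2T^2$. For the fitted chain started at $x\ne a$,
$$\frac{(G1(x))^k}{k!}\le\hat{\mathbb E}_x\binom{\tau_a+k-1}{k}=G^k1(x)\le(2T^2)^k\sqrt L.$$
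The last bound follows from $|h|\le2\max|f|\,G1$. ∎

A *pairing* assigns to each $x\neq a$ a bijection from the edges entering $x$ to those leaving $x$. It splits the edges into excursions from $a$ and closed circuits avoiding $a$. A pairing with no such circuit is a *tour*. Let $A_0\ge1$ be the number of tours. Let $A_1(e,b)$ count the pairings that have exactly one circuit, this circuit containing both $e$ and $b$.

Let $\omega=(\omega_0,\dots,\omega_k)$ be an excursion, that is, a path from a state to its first return. A *fresh loop* of $\omega$ is an interval $[i,j]$ with $0<i<j<k$ such that
$$\omega_i=\omega_j,\qquad\{\omega_i,\dots,\omega_j\}\cap\{\omega_0,\dots,\omega_{i-1}\}=\emptyset.$$
The *depth* $\Delta(\omega)$ is the largest number of fresh loops with distinct starting times that contain a common step. For a tour, let $\Delta^*$ be the largest depth of its excursions.

**Lemma 2.** *Let $\mathsf P$ and $\mathsf E$ refer to a uniform tour. For all edges $e,b$,*
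$$g(e^+,b^-)=\mathsf P(e\text{ strictly precedes }b\text{ in the same excursion})+\frac{A_1(e,b)}{A_0}.\tag{6}$$
*Consequently,*
$$|g(e^+,b^-)-g(b^+,e^-)|\le1,\qquad R\le1+\mathsf E\Delta^*.\tag{7}$$

Identity (6) is a form of equation (13) of Bouzebda and Trevezas (2027), who prove it by exchanging paths. We include a determinant proof.

*Proof.* Represent a pairing by the matrix $\sigma$ with $\sigma(e,b)=1$ if $b$ follows $e$, and zero otherwise. A uniform pairing has mean
$$M(e,b)=\mathbf 1\{e^+=b^-\ne a\}/N_{b^-}.$$
Group the rows by $e^+$ and the columns by $b^-$. The nonzero blocks of $\sigma$ are then independent uniform permutation matrices. A minor of order at least two of one block has mean zero, as is seen by exchanging two rows. The corresponding minor of $M$ is also zero. Therefore every minor of $\sigma$ has mean equal to that minor of $M$.

The determinant and the cofactors of $I-\sigma$ are linear combinations of these minors. Their means are thus the determinant and the cofactors of $I-M$.

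For a tour, $\sigma$ is nilpotent, so $\det(I-\sigma)=1$ and $\operatorname{adj}(I-\sigma)=\sum_{k\ge0}\sigma^k$. With exactly one circuit, the determinant is zero, and the adjugate is the indicator that both edges lie on the circuit. With more circuits, both vanish. Hence $(I-M)^{-1}(e,b)-\mathbf 1\{e=b\}$ equals the right side of (6). It also equals $\sum_{k\ge1}M^k(e,b)=g(e^+,b^-)$. The first inequality of (7) follows because $A_1$ is symmetric.

For the second, fix an order of the edges leaving $a$. The excursions of any pairing then form one walk. Consider a pairing whose only circuit contains $e$. The graph is connected, so the walk meets the circuit. Let $z$ be the first vertex at which it does.

Read the circuit from $z$ in such a way that $e$ belongs to its last excursion from $z$. Insert it into the walk at the first visit to $z$. The result is a tour in which the circuit is a fresh loop containing $e$.

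The original pairing is determined by this tour and $z$: the circuit runs from the first visit to $z$ until the first arrival at $z$ with or after the edge $e$. Each tour therefore arises at most $\Delta^*$ times, and (6) gives $g(e^+,e^-)\le\mathsf E\Delta^*$. Finally, for $x\ne a$,
$$N_xg(x,x)=1+\sum_{e^-=x}g(e^+,e^-).\qquad∎$$

For weights $q$, write
$$s_e=N_{e^-}q_e,\qquad\eta(x)=L\mu_q(x)/N_x,\qquad\mathcal B_w=\{q:2K(q)\le w\}.$$
Below, $C_w$ denotes constants depending only on $w$.

**Lemma 3.** *For $q\in\mathcal B_w$ and $\psi=\log\eta$,*
$$\|s-1\|+\|\nabla\psi\|\le C_w,\qquad\|\eta-1\|_N\le C_w\Lambda e^{\operatorname{osc}\psi},$$
*and*
$$\operatorname{osc}\psi\le C_w\min\{\Lambda,\,1+\sqrt R\},$$
*where $\operatorname{osc}\psi=\max\psi-\min\psi$.*

*Proof.* Put $\ell(s)=s-1-\log s$, and define the time-reversed weights $s_e^*=\eta(e^-)s_e/\eta(e^+)$. Normalization and stationarity give
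$$\sum_{e^-=x}(s_e-1)=0,\qquad\sum_{e^+=x}(s_e^*-1)=0.\tag{8}$$
Since $\nabla\psi=\log s-\log s^*$ sums to zero,
$$K(q)=\sum_e\ell(s_e)=\sum_e\ell(s_e^*).$$
All the $s_e$ and $s_e^*$ thus lie in a compact subinterval of $(0,\infty)$ depending only on $w$. On this interval, $\ell(s)$ is comparable to $(s-1)^2$ and to $\log^2s$. Hence $\|s-1\|$, $\|s^*-1\|$ and $\|\nabla\psi\|$ are at most $C_w$.

The function $\eta$ has $N$-mean one. So $\max\eta\le e^{\operatorname{osc}\psi}$ and
$$\|\eta-1\|_N\le\Lambda\|\nabla\eta\|\le\Lambda\max\eta\,\|\nabla\psi\|.$$
Since $N_x\ge1$, we also have $\operatorname{osc}\psi\le2\Lambda\|\nabla\psi\|$.

For the resistance bound we combine forward and backward potentials, as in nonreversible potential theory (Gaudillière and Landim 2014). Fix an edge $b$ and set
$$u=g(\cdot,b^-),\qquad v=g(b^+,\cdot),\qquad j_e=u(e^+)-v(e^-).$$
By (7), $|j_e|\le1$. For $x\ne a$, the Green function equations read
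$$N_xu(x)-\sum_{e^-=x}u(e^+)=\mathbf 1\{x=b^-\},\qquad N_xv(x)-\sum_{e^+=x}v(e^-)=\mathbf 1\{x=b^+\}.$$
With (3), they give $\|\nabla u\|^2\le2R$ and $\|\nabla v\|^2\le2R$. Adding them gives the net inflow of $j$ at $x$, so that
$$\psi(b^-)+\psi(b^+)-2\psi(a)=\sum_ej_e\nabla\psi_e.$$

Now $j_e-\nabla u_e$ depends only on $e^-$, and $j_e-\nabla v_e$ depends only on $e^+$. By (8), the right side equals
$$\sum_e\nabla u_e(s_e-1)-\sum_e\nabla v_e(s_e^*-1)+\sum_ej_e\{\ell(s_e^*)-\ell(s_e)\}.$$
Its absolute value is at most $C_w\sqrt R+w$. Since $|\nabla\psi_b|\le C_w$ and $b$ is arbitrary, the lemma follows. ∎

### A.2. Lemmas on nested loops

The next bound is uniform over chains. It is in the spirit of the height bounds of Addario-Berry, Devroye and Janson (2013), but the underlying tree here may have infinitely many types.

**Lemma 4.** *For any irreducible recurrent countable chain, any $\lambda>0$ and any integer $k\ge0$, the excursion from $a$ satisfies*
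$$\mathbb E_a[e^{-\lambda\tau_a};\,\Delta\ge k]\le\lambda^{-1}(1+\sqrt{2\lambda})^{-k}.$$

*Proof.* **Step 1: a branching structure.** For a finite set $B$ and $y\notin B$, let $\Omega(y,B)$ be the set of excursions from $y$ that avoid $B$. Let $\rho(y,B)$ be its probability. This is less than one if $B\ne\emptyset$. When it is positive, we give $\Omega(y,B)$ the conditional law.

We use the standard loop-erasure decomposition (Lawler and Limic 2010). Given $\omega\in\Omega(y,B)$, let $z_1$ be the state following $y$, let $z_2$ be the state following the last visit to $z_1$, and so on until the return to $y$. This gives distinct states $z_1,\dots,z_j$ different from $y$, possibly with $j=0$.

The piece of $\omega$ attached to $z_i$ is a finite, possibly empty, sequence of elements of $\Omega(z_i,B_i)$, where $B_i=B\cup\{y,z_1,\dots,z_{i-1}\}$. Call these elements the *children* of $\omega$.

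This decomposition is a bijection, and path probabilities factorize along it. Given $(z_1,\dots,z_j)$, the sequences are therefore independent. The $i$-th has $l$ terms with probability $(1-\rho)\rho^l$, where $\rho=\rho(z_i,B_i)$, and these terms are i.i.d. in $\Omega(z_i,B_i)$.

Define the height recursively by $H(\omega)=1+\max H(\omega')$, where the maximum is over the children and $\max\emptyset=0$.

**Step 2: $\Delta\le H-1$.** We use induction on the length. Take $k\ge1$ fresh loops with distinct starting times and a common step. The earliest starts in the piece attached to some $z_i$.

If it starts at the beginning of that piece, it ends at a visit to $z_i$. Otherwise it avoids $z_i$, by freshness. In both cases it stays within the piece, so the common step belongs to a child $\omega'$.

The other $k-1$ loops start later and hence avoid $z_i$. They are therefore fresh loops of $\omega'$. Thus $k-1\le H(\omega')-1\le H(\omega)-2$.

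**Step 3: contraction.** Let $\phi=\phi(y,B)=\mathbb Ee^{-\lambda|\omega|}$ on $\Omega(y,B)$, and put
$$b_k=\sup_{y,B}\frac{\mathbb E[e^{-\lambda|\omega|};H>k]}{1-\phi}.$$
Since $\phi\le e^{-\lambda}$, we have $b_0\le1/\lambda$. The function $\Psi(x)=x\log(1/x)$ is concave on $(0,1]$, is at least $x(1-x)$, and satisfies $\Psi(xy)=x\Psi(y)+y\Psi(x)$.

Consider one geometric sequence of children, with parameters $\rho$ and $\phi$. The Laplace transform of its total length is $\Phi=(1-\rho)/(1-\rho\phi)$. By a union bound, the contribution to $\Phi$ of the event that some term has height greater than $k$ is at most
$$\sum_{l\ge1}(1-\rho)\rho^l\,l\phi^{l-1}\,b_k(1-\phi)=b_k\Phi(1-\Phi)\le b_k\Psi(\Phi).$$
If $\rho=0$, the same bound holds with $\Phi=1$.

Now let $\omega$ be drawn from $\Omega(y,B)$, and let $\Phi_1,\dots,\Phi_j$ be the transforms of its sequences. Another union bound gives
$$\mathbb E[e^{-\lambda|\omega|};H>k+1\mid z_1,\dots,z_j]\le b_ke^{-\lambda(j+1)}\Psi\Big(\prod_i\Phi_i\Big)\le b_ke^{-\lambda}\Psi\Big(e^{-\lambda j}\prod_i\Phi_i\Big).$$
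The last argument of $\Psi$ has mean $e^\lambda\phi(y,B)$, which we write as $e^{-x}$ with $x\ge0$. Jensen's inequality yields
$$b_{k+1}\le b_k\sup_{x\ge0}\frac{x}{e^{x+\lambda}-1}\le\frac{b_k}{1+\sqrt{2\lambda}},$$
because $e^{x+\lambda}-1\ge x+\lambda+x^2/2\ge x(1+\sqrt{2\lambda})$. Taking $(y,B)=(a,\emptyset)$ and using Step 2 completes the proof. ∎

**Lemma 5.** *Under **H0**, for every $\delta>0$, the closed path of Algorithm 1 satisfies*
$$\mathbb P(a\in V,\ R>\delta\log^2n)\to0.$$

*Proof.* Fix $\epsilon>0$, and take $t=\epsilon k^{3/2}$ and $\lambda=k^2/(8t^2)$. Use Lemma 4 and the bound $\log(1+x)\ge x/2$ on $[0,1]$. For large $k$,
$$\mathbb P_a(\Delta\ge k)\le\mathbb P_a(\tau_a>\epsilon k^{3/2})+8\epsilon^2k\,e^{-\sqrt k/(8\epsilon)}.$$
Choosing $\epsilon$ small, and then $c$ large in **H0**, we obtain
$$\mathbb P_a(\Delta\ge k)=O(e^{-C\sqrt k})\quad\text{for every }C.\tag{9}$$

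First consider the chain started at $a$, on the event $X_l=a$, for a fixed $l\le n$. Given the transition counts, the path is uniform among the paths with those counts (Whittle 1955). Each such path corresponds to the same number of pairs made of a tour and an ordering of the edges leaving $a$. By (7),
$$R\le1+\mathbb E_a[\Delta^*\mid\text{counts}]\le1+k+n\,\mathbb P_a(\Delta^*\ge k\mid\text{counts}).$$
There are at most $n$ excursions. Markov's inequality therefore gives
$$\mathbb P_a(X_l=a,\ R>k+2)\le n^2\,\mathbb P_a(\Delta\ge k).$$

Now take any closed path through $a$. Rotating it to start at $a$ changes neither $R$ nor the product of its transition probabilities. That product bounds the probability of observing the path at given times. There are at most $n^2$ pairs $(i_0,i_1)$ and at most $n$ rotations, so
$$\mathbb P(a\in V,\ R>k+2)\le n^5\,\mathbb P_a(\Delta\ge k).$$
Take $k=\lfloor\delta\log^2n\rfloor-2$ and apply (9). ∎

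### A.3. Linearization of the constraint

Let $f$ be a vector function of the mark. Put $f_e=f(\xi_e)$ and $d=\mathcal Tf$, coordinate by coordinate. We call $f$ *regular* if $L/n\to1$ in probability and, for some matrix $\Sigma_f$, the following hold.

- **(R1)** $\sqrt n(\bar f-\mathbb E_\mu f)=n^{-1/2}\sum_{i\le n}\{f(\xi_i)-\mathbb E_\mu f\}+o_P(1)$, and this converges in law to $\mathcal N(0,\Sigma_f)$.
- **(R2)** $n^{-1}\sum_ed_ed_e'\to\Sigma_f$ in probability.
- **(R3)** For every $w$, $\big(1+\sup_{q\in\mathcal B_w}\|\eta-1\|_N\big)\max_e|d_e|=o_P(\sqrt n)$.

**Lemma 6.** *Let $f$ be regular.*

*(a) For every $w$, $\sup_{q\in\mathcal B_w}|\mu_q[f]-\mathbb E_\mu f|=O_P(n^{-1/2})$.*

*(b) Suppose $\Sigma_f$ is nonsingular. Let $F_n(q,u)$ be continuous in $q$ and satisfy*
$$F_n(q,u)=z_n(u)+\sqrt n(\mu_q[f]-\bar f)+o_P(1),$$
*uniformly in $u$ and $q\in\mathcal B_w$ for each $w$, where $\sup_u|z_n(u)|=O_P(1)$. Then, uniformly in $u$,*
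$$2\inf\{K(q):F_n(q,u)=0\}=z_n(u)'\Sigma_f^{-1}z_n(u)+o_P(1).$$

*Proof.* Gradients have mean zero under the stationary edge law $\eta(e^-)s_e/L$. Also, $d$ sums to zero over the edges leaving each vertex. This gives the exact identity
$$L(\mu_q[f]-\bar f)=\sum_e\eta(e^-)(s_e-1)d_e.$$
Replacing $\eta$ by one changes the right side by at most $\|\eta-1\|_N\|s-1\|\max|d_e|$. By Lemma 3, (R2) and (R3), uniformly on $\mathcal B_w$,
$$\sqrt n(\mu_q[f]-\bar f)=\frac1{\sqrt n}\sum_e(s_e-1)d_e+o_P(1).\tag{10}$$
The right side is $O_P(1)$ by Cauchy–Schwarz. With (R1), this proves (a).

For (b), tightness lets us assume that $z=z_n(u)$ is bounded. Fix $w$ large compared with this bound.

We have $\ell(s)+x(s-1)\ge\log(1+x)-x$ for all $s>0$ and $x>-1$. Apply this with $x=\lambda'd_e/\sqrt n$ and $\lambda=\Sigma_f^{-1}z$, and sum over $e$. If $q\in\mathcal B_w$ and $F_n(q,u)=0$, then (10) gives
$$K(q)\ge\lambda'z-\tfrac12\lambda'\Sigma_f\lambda-o_P(1)=\tfrac12z'\Sigma_f^{-1}z-o_P(1).$$
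Weights outside $\mathcal B_w$ satisfy the same lower bound, by the choice of $w$.

Conversely, take $s_e=1-\lambda'd_e/\sqrt n$, with $\lambda$ in the closed unit ball around $\Sigma_f^{-1}z$. With probability tending to one, these define admissible weights in $\mathcal B_w$, and uniformly
$$2K=\lambda'\Sigma_f\lambda+o_P(1),\qquad F_n=z-\Sigma_f\lambda+o_P(1).$$
Brouwer's theorem, applied to $\lambda\mapsto\lambda+\Sigma_f^{-1}F_n$ on this ball, gives a zero of $F_n$ at $\lambda=\Sigma_f^{-1}z+o_P(1)$. This proves the upper bound. ∎

### A.4. Proof of Theorem 1

We show that, under **H0**, every $f$ with a stationary moment of order $2+\varepsilon$ is regular. The theorem then follows from Lemma 6(b), with $f=m(\cdot,\theta_0)$ and $F_n=\sqrt n\,\mu_q[f]$. We may assume $\mathbb E_\mu f=0$.

**End effects.** The first visit to $a$ occurs at time $O_P(1)$. The probability that the last visit up to time $n$ occurs at $n-k$ is at most $\mathbb P_a(\tau_a>k)$, which is summable. By maximality of $L$, it follows that $i_0+n-i_1=O_P(1)$. In particular, $a\in V$ with probability tending to one.

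The excursions of the closed path are complete regeneration blocks, except possibly one, formed from $O_P(1)$ steps near the two ends. A fixed function of $(X_{i-1},X_i,\xi_i)$ is tight uniformly in $i$. Indeed, after the first visit to $a$, the law of this triple is dominated by the finite occupation measure of one block. The ends therefore contribute $O_P(1)$ to the sums below.

**Condition (R1).** Let $F=\sum_{i\le\tau_a}f(\xi_i)$. Then
$$|F|\le\tau_a\Big(\sum_{i\le\tau_a}|f(\xi_i)|^{2+\varepsilon}\Big)^{1/(2+\varepsilon)}.$$
All moments of $\tau_a$ are finite. Kac's formula and Hölder's inequality thus give $\mathbb E_a|F|^{2+\varepsilon/2}<\infty$. Hence (R1) holds with $\Sigma_f=\mathbb E_a[FF']/\mathbb E_a\tau_a$.

**Condition (R3).** For every $\delta>0$, we have $T=O_P(n^\delta)$. By Lemma 5, $\sqrt R=o_P(\log n)$. Lemmas 1 and 3 then give
$$\sup_{\mathcal B_w}\|\eta-1\|_N=O_P(n^\delta)\quad\text{for every }\delta>0.$$
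Also $\max|f_e|=O_P(n^{1/(2+\varepsilon)})$. Lemma 1 with $k$ large gives $\max|d_e|=O_P(n^{1/(2+\varepsilon)+\delta})$. Taking $\delta$ small proves (R3).

**Condition (R2).** Let $h^\circ(x)=\mathbb E_xF$, so that $h^\circ(a)=0$, and set
$$d_i^\circ=f(\xi_i)+h^\circ(X_i)-h^\circ(X_{i-1}).$$
Within a block, these are the increments of the martingale obtained by conditioning $F$ on the past. Hence $\mathbb E_\mu[d^\circ d^{\circ\prime}]=\Sigma_f$. Burkholder's inequality, followed by Hölder's, gives
$$\mathbb E_a\Big[\tau_a^2\sum_{i\le\tau_a}|d_i^\circ|^2\Big]<\infty.\tag{11}$$
Since $\mathcal T$ vanishes on gradients, $d=\mathcal Td^\circ$. By the law of large numbers, it is enough to prove $\|\mathcal Td^\circ-d^\circ\|=o_P(\sqrt n)$. We argue one coordinate at a time.

For a finite set $S\subset E$, write $d^\circ=d^{(1)}+d^{(2)}$ with $d^{(1)}_i=d_i^\circ\mathbf 1\{X_{i-1}\in S\}$. Both parts are martingale differences, so their averages are $O_P(n^{-1/2})$.

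For $x\in S$, we have $N_x/n\to\mu(x)>0$ and $\sum_{e^-=x}d^\circ_e=O_P(\sqrt n)$. By (4), $\|Ad^{(1)}\|_N=O_P(1)$. Lemma 1 gives
$$\|\mathcal Td^{(1)}-d^{(1)}\|=O_P(T),\qquad\|\mathcal Td^{(2)}-d^{(2)}\|\le4\|td^{(2)}\|+O_P(T).$$
Finally,
$$\frac1n\|td^{(2)}\|^2\xrightarrow{P}\frac1{\mathbb E_a\tau_a}\,\mathbb E_a\Big[\tau_a^2\sum_{i\le\tau_a}|d_i^\circ|^2\mathbf 1\{X_{i-1}\notin S\}\Big].$$
By (11), this limit tends to zero as $S\uparrow E$. This proves (R2). ∎

### A.5. Proof of Theorem 2

Consider the chain of Section 5. It is irreducible, and it is aperiodic because of the holding probability at $a$. It is reversible because it moves on a tree. By symmetry, $\mathbb E_\mu f=0$. The sum of $f$ over a block is $\pm(\tau_a-1)$, so $\Sigma>0$.

**Return times.** The word length is a birth and death chain. Started at 1, it reaches $h$ before 0 with probability
$$\Big(\sum_{k<h}c_k^{-1}\Big)^{-1}\in[c_{h-1}/h,\ c_{h-1}].\tag{12}$$
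At lengths $1\le k\le h$, the odds of a downward step are at least $e^\delta$, where $\delta=\gamma\beta h^{\beta-1}$. At these lengths, one step multiplies the mean of $e^{\delta k/2}$ by at most $1/\cosh(\delta/2)$. Therefore
$$\mathbb P_a(\tau_a>t)\le c_h+e^{\delta/2}\cosh(\delta/2)^{-(t-1)}.$$
Take $h=\lceil t^{1/(2-\beta)}\rceil$ and put $\nu=\beta/(2-\beta)$. For large $t$,
$$\mathbb P_a(\tau_a>t)\le\exp(-\gamma t^\nu)+\exp(-\gamma^2\beta^2t^\nu/9).$$
For (a), take $\beta=1/2$, so that $\nu=1/3$, and take $\gamma$ large. For (b), take $\gamma=1$ and $\beta<1/2$ with $\nu>\zeta$. The required moments are then finite.

**The observed graph.** Now let
$$h=\big\lfloor(\log n/(2\gamma))^{1/\beta}\big\rfloor,\qquad k_0=\lceil3\log_2n\rceil,\qquad l=h-k_0\sim h.$$
By (12), a block reaches length $h$ with a prescribed first letter with probability at least $n^{-1/2}/(3h)$. The number of blocks is of order $n$, and only $O_P(1)$ steps are discarded. With probability tending to one, the closed path thus contains a word of length $h$ with each first letter.

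The probability that the same letter is appended twice at the same position beyond $k_0$ is at most $n^22^{-k_0}\le1/n$. Outside this event, each visited tree edge above level $k_0$ is crossed by the closed path exactly once in each direction.

**The weights.** Choose a visited word $y_h$ of length $h$ with first letter 1. Let $y_k$ be its prefix of length $k$. Let $j(x)$ count the words among $y_{k_0+1},\dots,y_h$ that are prefixes of $x$. For $u\ge0$, put
$$W_e=\exp\big(u\max\{j(e^-),j(e^+)\}\big),\qquad q_e=W_e\Big/\sum_{b^-=e^-}W_b.$$
A closed walk crosses each tree edge equally often in both directions. By detailed balance, $\mu_q(e^-)q_e$ is therefore proportional to $W_e$.

The outgoing weights are uniform at every vertex except $y_{k_0},\dots,y_{h-1}$. At each of these, exactly one outgoing edge has $e^u$ times the weight of the others. Such a vertex $x$ contributes
$$N_x\log\Big(1+\frac{e^u-1}{N_x}\Big)-u\le e^u-1-u$$
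to $K(q)$. For $0\le u\le u_n=2\log n/l$, we obtain
$$2K(q)\le2l(e^{u_n}-1-u_n)=(4+o(1))\frac{\log^2n}{h}.\tag{13}$$

At $u=u_n$, the edge entering $y_h$ has weight $n^2$, while every edge with $f(e^+)\ne1$ has weight one. Hence $\mu_q[f]\ge1-2/n$. The same construction with first letter 2 gives $\mu_q[f]\le-1+2/n$.

The two families coincide at $u=0$. By continuity, every $|\theta|\le1-2/n$ is attained within the bound (13). That bound tends to $16\gamma^2$ if $\beta=1/2$, and to zero if $\beta<1/2$. ∎

### A.6. Proof of Theorem 3

By Section A.4, each $m(\cdot,\theta)$ is regular, as are the derivative at $\theta_0$ and the envelope in **H2**. Taylor's formula and Lemma 6(a) give, with $f=m(\cdot,\theta_0)$,
$$\sqrt n\,\mu_q[m(\cdot,\theta_0+u/\sqrt n)]=Z_n+Du+\sqrt n(\mu_q[f]-\bar f)+o_P(1),$$
uniformly for bounded $u$ and $q\in\mathcal B_w$. Lemma 6(b) then yields (2).

Next apply Lemma 6(a) on a finite net of $\Theta$, and use the envelope as a Lipschitz bound. This gives
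$$\sup_{q\in\mathcal B_w}\sup_{\theta\in\Theta}\big|\mu_q[m(\cdot,\theta)]-\mathbb E_\mu m(\xi_1,\theta)\big|\xrightarrow P0.$$
By identification, the set $\{\theta:2r_n(\theta)<w\}$ shrinks to $\theta_0$. For $\theta$ in this set, some $q\in\mathcal B_w$ satisfies the constraint, and Taylor's formula gives, uniformly,
$$0=O_P(n^{-1/2})+(D+o_P(1))(\theta-\theta_0).$$
The set therefore lies within $O_P(n^{-1/2})$ of $\theta_0$.

Since $r_n(\theta_0)=O_P(1)$, the minimizations over $\Theta$ and $\Theta_0$ reduce to those of the strictly convex quadratic form in (2). In particular,
$$\sqrt n(\tilde\theta_n-\theta_0)=-(D'\Sigma^{-1}D)^{-1}D'\Sigma^{-1}Z_n+o_P(1).$$
Up to $o_P(1)$, the three statistics in (b) and (c) are squared norms of orthogonal projections of $\Sigma^{-1/2}Z_n$. These projections have ranks $r-p$, $p$ and $k$. ∎

### A.7. Proof of Theorem 4

Sections A.1 and A.3 do not use the Markov property of the labels, and Section A.6 uses only regularity. It is thus enough to show that every square integrable $f$ is regular. Assume $\mathbb Ef=0$.

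**Martingale approximation.** We follow Gordin and Lifšic (1978). By **H3**, $I-\Pi$ is coercive on the centred functions of $L^2(\mu)$, so it has an inverse there of norm at most $2\kappa$. The chain is ergodic, since invariant functions are constant.

Solve $(I-\Pi)h^\circ(x)=\mathbb E[f(\xi_1)\mid X_0=x]$. Then $d_i^\circ=f(\xi_i)+h^\circ(X_i)-h^\circ(X_{i-1})$ is a stationary ergodic sequence of square integrable martingale differences. This gives the central limit theorem, with limiting variance $\Sigma_f=\mathbb E[d^\circ d^{\circ\prime}]$. It also gives, for scalar $f$ and all $b\geq1$,
$$\operatorname{Var}\Big(\sum_{i\le b}f(\xi_i)\Big)\le Cb\,\mathbb Ef^2,\tag{14}$$
with $C$ depending only on $\kappa$.

**End effects.** Let $k_n$ be the number of cells, and write
$$\mu_x=\mu(x),\qquad\mu_{xy}=\mathbb P(J_0=x,J_1=y),\qquad\epsilon_n=\frac1n\sum_x\mu_x^{-1}\to0.$$
Since $k_n^2\le n\epsilon_n$, we can choose integers $b_n$ with $k_n=o(b_n)$ and $b_n=o(\sqrt n)$.

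By (14) and Chebyshev's inequality, the most probable cell is visited during both the first and the last $b_n$ steps with probability $1-O(k_n/b_n)$. On this event, Algorithm 2 discards only indices in the set $\mathcal I$ of these $2b_n$ steps. Since $\sum_{\mathcal I}|f(\xi_i)|=o_P(\sqrt n)$, (R1) follows.

**The empirical Poincaré constant.** Let $N_{xy}$ count the edges from $x$ to $y$. We claim that
$$\sum_{x,y}\frac{(N_{xy}/n-\mu_{xy})^2}{\mu_x\mu_y}\xrightarrow P0,\qquad\sum_x\Big(\frac{N_x}{n\mu_x}-1\Big)^2\xrightarrow P0.\tag{15}$$
For the counts of the full trajectory, both sums have mean $O(\epsilon_n)$. This follows from (14) and $2/(\mu_x\mu_y)\le\mu_x^{-2}+\mu_y^{-2}$. Discarding indices changes their square roots by at most
$$\frac1n\sum_{i\in\mathcal I}\big(\mu_{J_{i-1}}^{-1}+\mu_{J_i}^{-1}\big),$$
whose mean is $4b_nk_n/n\to0$. This proves (15).

By (3) and (15), uniformly over $\mu$-centred functions $\varphi$ of the cell,
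$$\frac1n\|\varphi\|_N^2=(1+o_P(1))\operatorname{Var}_\mu\varphi,\qquad\frac1n\|\nabla\varphi\|^2\ge\Big(\frac1\kappa-o_P(1)\Big)\operatorname{Var}_\mu\varphi.$$
Thus $\Lambda=O_P(1)$. Lemma 3 gives $\sup_{\mathcal B_w}\|\eta-1\|_N=O_P(1)$.

**Conditions (R2) and (R3).** We argue one coordinate at a time. Let $h_n=\mathbb E_\mu[h^\circ\mid\mathcal P_n]$ and $\tilde f=f+\nabla h_n$. By **H4**, $\|\tilde f-d^\circ\|=o_P(\sqrt n)$. Orthogonality of martingale differences gives
$$\mathbb E\sum_x\frac1{n\mu_x}\Big(\sum_{i\le n}d_i^\circ\mathbf 1\{J_{i-1}=x\}\Big)^2\le\frac{\mathbb E|d^\circ|^2}{\min_x\mu_x}=o(n).$$
Discarding indices changes the square root of the sum by at most $\sqrt{\epsilon_n}\sum_{\mathcal I}|d_i^\circ|=o_P(\sqrt n)$. With (4) and (15), we obtain $\|A\tilde f\|_N=o_P(\sqrt n)$.

Now $d=\mathcal Tf=\mathcal T\tilde f$, and the average of $\tilde f$ equals $\bar f=o_P(1)$. Lemma 1 therefore yields $\|d-d^\circ\|=o_P(\sqrt n)$. The ergodic theorem gives (R2). Finally,
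$$\max_e|d_e|\le\max_{i\le n}|d_i^\circ|+\|d-d^\circ\|=o_P(\sqrt n),$$
which proves (R3). ∎
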